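\documentclass{siamart190516}

\usepackage{amsmath,amssymb,amsfonts,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}

\title{A Sharp Depth Hierarchy for Operator Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Operator neural networks (NNs), such as Fourier neural operators, are already universal with one nonlocal layer. We prove that every further layer makes them strictly more efficient, by lower bounds that hold for all continuous activation functions and unrestricted weights. Our main result gives the optimal convergence rate at every depth for the solution operator of an advection equation with step data and a $\mathcal C^s$ coefficient. With $L$ nonlocal layers of width $N$, the best worst-case error has exact order $N^{-\gamma_L}$, where $\gamma_L=(s+1)+(s+1)^2+\cdots+(s+1)^L$. For ReLU NNs, the same rate holds in the number of parameters, up to logarithms. We also separate all adjacent depths exponentially: a Lipschitz operator on a $d$-dimensional domain is approximated to any accuracy with $\mathcal O(kd^2)$ parameters at depth $k$, while at depth $k-1$ an accuracy independent of $d$ requires $2^d/k$ parameters. The proofs rest on a topological form of round elimination for real-valued messages.
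\end{abstract}

\section{Introduction}
A depth separation theorem exhibits a mapping that a small, deep neural network (NN) approximates and that no shallower NN of comparable size does. Operator NNs approximate mappings between function spaces and serve as surrogates for solvers of partial differential equations (PDEs)~\cite{neuralop,fno,deeponet}. The architectures in use stack several layers, and universality does not explain why. Shallow operator NNs are universal~\cite{chen}, and so is a Fourier neural operator (FNO) with one layer and one Fourier mode~\cite{lls}. Yu, Becquey, Halikias, Mallory, and Townsend~\cite{yu} proved that operator NNs of width five are universal once their inputs are truncated, and they gave a depth separation. The operator in that separation is constant, so its difficulty lies in one output function and not in the dependence on the input. Later lower bounds concern the hardest operators in a smoothness class~\cite{ls}, or compare linear with nonlinear reconstruction for PDEs with discontinuities~\cite{lmhm}. To our knowledge, no earlier result separates operator NNs with $k$ nonlocal layers from those with $k-1$ for every $k$, or determines how the optimal rate for a PDE depends on the number of such layers. We do both.

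More is known for ordinary NNs. Depth three is exponentially more efficient than depth two~\cite{eldan}, and depth $k^3$ is exponentially more efficient than depth $k$~\cite{telgarsky}. Safran~\cite{safran} recently separated all adjacent depths of ReLU NNs by removing one layer at a time on one of many copies of a hard function. His targets need an exponentially large domain or Lipschitz constant, and avoiding this would imply new circuit lower bounds~\cite{vardi}. Our operators have Lipschitz constants that do not grow with the dimension. There is no conflict with~\cite{vardi}, because we exploit a feature specific to operator NNs: distant parts of the input function interact only through the integrals that the NN computes.

This feature makes an operator NN resemble a communication protocol, with regions of the domain as players and layers as rounds. When messages are bit strings, pointer chasing and round elimination show that rounds cannot be saved cheaply~\cite{ccm,mnsw,nw}, and these tools give depth lower bounds for sequence models of finite precision~\cite{sht,zubic}. They fail for real weights, since one real number can store a whole table. This is how~\cite{yu} achieves constant width. Even continuous measurements are surprisingly strong, as $\lceil\log_2 m\rceil+1$ of them, chosen adaptively, determine a vector in $\R^m$ to any accuracy~\cite{knu}. Arguments of Borsuk--Ulam type bound the number of continuous measurements needed to recover an entire input~\cite{dhm,ullrich}. We need more, because our operators can be evaluated from very few measurements when there are enough rounds.

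In Section~\ref{sec.lower}, we develop round elimination for continuous messages. The main idea is to replace the cardinality of a set of inputs by a fixed-point property. If a set has this property for a product of many cubes, and $N$ continuous measurements are made, then some level set keeps the property for all but $N$ of the cubes, whatever their dimension. Section~\ref{sec.construct} converts adaptive algorithms into narrow operator NNs. Section~\ref{sec.rates} combines the two to obtain upper and lower bounds for three operators.

We use the following model. Let $D$ be a compact box in Euclidean space and let $\sV\subset\mathcal C(D,\R^m)$ be bounded. An \textit{operator NN of depth $L$ and rank $N$} computes $\Psi(u)=v_L$ from $v_0(\bx)=P_0(\bx,u(\bx))$ by
\begin{equation}\label{eq.model}
\bz_\ell=\int_D K_\ell(\bx)v_{\ell-1}(\bx)\,d\mu_\ell(\bx)\in\R^N,\qquad v_\ell(\bx)=P_\ell\big(\bx,v_{\ell-1}(\bx),\bz_\ell\big),
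\end{equation}
for $1\le\ell\le L$. Here, the $P_\ell$ are arbitrary continuous maps, the $v_\ell$ have any finite number of components (channels), the $K_\ell$ are bounded Borel matrix functions, and the $\mu_\ell$ are finite Borel measures. Depth thus counts nonlocal layers. An FNO with $L$ Fourier layers, $c$ channels, and $M$ real modes has rank at most $cM$, which is at most its number of parameters. The model also contains low-rank neural operators~\cite{neuralop} and linear attention~\cite{cao}. The NNs of~\cite{chen,deeponet} have depth one and rank at most the number of sensor values, however deep their subnetworks are.

Our lower bounds hold for all NNs of the form~\eqref{eq.model}, while our upper bounds use a small subclass. Throughout, $\sigma:\R\to\R$ is continuous and non-affine, and it is continuously differentiable at some point where its derivative is nonzero. An operator NN is \textit{$\sigma$-activated of width $N$} if each $\mu_\ell$ is Lebesgue measure, each $K_\ell$ is constant, each $P_\ell$ is a multi-layer perceptron (MLP) with activation $\sigma$, and the rank, the number of channels, and the sizes of all hidden layers are at most $N$. This is an FNO with only the zeroth mode and with a pointwise MLP in each layer. For an operator $G$ on $\sV$ and a norm on its outputs, we set
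\[
E(G;L,N)=\inf_\Psi\,\sup_{u\in\sV}\|G(u)-\Psi(u)\|,
\]
where $\Psi$ has depth $L$ and rank $N$. We define $E_\sigma(G;L,N)$ in the same way with $\sigma$-activated NNs of depth $L$ and width $N$, so that $E\le E_\sigma$. We write $|\cdot|$ for the maximum norm, $\one$ for the vector of ones, $t_+=\max(t,0)$, and $\chi(t)=t_+-(t-1)_+$.

\paragraph{Main Contributions.}
We prove a general lower bound for operator NNs that requires only continuity (see Theorem~\ref{thm.lower}). We use it to separate every depth exponentially from the next (see Theorem~\ref{thm.orbit}), and to show that particle transport in $\R^d$ suffers from the curse of dimensionality unless the depth is proportional to $d$ (see Theorem~\ref{thm.transport}). Finally, we determine the exact convergence rate at every depth for one fixed PDE solution operator, together with the depth that narrow NNs need for it (see Theorem~\ref{thm.main} and Corollary~\ref{cor.narrow}).

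\section{Limitations of Bounded Depth for Operator Neural Networks}\label{sec.lower}

Given an operator NN, we look for two inputs that produce the same vectors $\bz_1,\ldots,\bz_L$ and require different outputs. We fix these vectors one at a time, so we need a notion of a large set of inputs that survives passing to a level set.

\subsection{Essential Maps}
In this subsection, $S$ is a compact metric space and $X$ is a finite-dimensional cube. The following property is that of the universal mappings of Holszty\'nski~\cite{hol}.

\begin{definition}
A continuous map $f:S\to X$ is \textit{essential} on a closed set $A\subset S$ if for every continuous $g:S\to X$ there is an $\omega\in A$ with $f(\omega)=g(\omega)$. Otherwise, $f$ is \textit{inessential} on $A$.
\end{definition}

The identity is essential on $X$ by Brouwer's fixed-point theorem. If $f$ is essential on $A$, then $f(A)=X$, since $g$ may be constant. If $f$ is inessential on $A$, then it is inessential on every closed subset of $A$. If $f$ is inessential on each of finitely many disjoint closed sets, then it is inessential on their union, by the Tietze Extension Theorem.

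The next lemma is a relative of Lebesgue's covering theorem and of the cohomological estimates for fibers in~\cite{gromov}. Its proof uses shifted grids in the manner of Kolmogorov and Ostrand~\cite{ostrand}.

\begin{lemma}\label{lem.fiber}
Let $(f_1,\ldots,f_B):S\to X^B$ be essential on $A$, and let $F:S\to\R^N$ be continuous. There is a $\by\in F(A)$ such that all but at most $N$ of the maps $f_j$ are essential on $A\cap F^{-1}(\by)$.
\end{lemma}

\begin{proof}
Write $A[U]=A\cap F^{-1}(U)$ and suppose that the conclusion fails. For each $\by\in F(A)$, there are then $N+1$ indices $j$, and continuous maps $g_j:S\to X$ for these indices, such that $g_j\ne f_j$ at every point of $A[\{\by\}]$. The points of $A$ where $g_j=f_j$ for one of these indices form a compact set whose image under $F$ misses $\by$. Hence, the same inequalities hold on $A[U_\by]$ for an open neighborhood $U_\by$ of $\by$. Since $F(A)$ is compact, there is an $\eta>0$ such that every closed ball of radius $\eta$ centered in $F(A)$ lies in one of the sets $U_\by$. For each such ball $U$,
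\begin{equation}\label{eq.ball}
\text{at least $N+1$ of the maps $f_j$ are inessential on $A[U]$.}
\end{equation}

For $1\le j\le B$, let $\Gamma_j\subset\R$ be the open $\eta/(4B)$-neighborhood of $\eta(\mathbb Z+j/B)$. The sets $\Gamma_j$ are pairwise disjoint. The components of $(\R\setminus\Gamma_j)^N$ are closed cubes of side less than $\eta$, and finitely many of them meet $F(A)$. Let $A_j$ be the union of the sets $A[Q]$ over those components $Q$ for which $f_j$ is inessential on $A[Q]$. This is a finite disjoint union of closed sets, so there is a continuous $\tilde g_j:S\to X$ that differs from $f_j$ at every point of $A_j$.

We claim that $A_1,\ldots,A_B$ cover $A$. Let $\omega\in A$, and let $U$ be the ball of radius $\eta$ about $F(\omega)$. Each of the $N$ coordinates of $F(\omega)$ lies in at most one $\Gamma_j$, so $F(\omega)\in(\R\setminus\Gamma_j)^N$ for all but at most $N$ indices $j$. By~\eqref{eq.ball}, we can choose such a $j$ with $f_j$ inessential on $A[U]$. The component $Q$ that contains $F(\omega)$ is a subset of $U$, and so $\omega\in A_j$. It follows that $(\tilde g_1,\ldots,\tilde g_B)$ differs from $(f_1,\ldots,f_B)$ at every point of $A$, which is a contradiction.
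\end{proof}

The bound $N$ is sharp, as $F$ may read one coordinate of each of $f_1,\ldots,f_N$. It would not be enough to know that $f_j$ maps the level set onto $X$. A space-filling curve has this property, and one more measurement can cut it into points. Essential maps allow the lemma to be applied again.

\subsection{Eliminating One Layer at a Time}
We arrange the inputs along a tree, as in tree pointer jumping~\cite{ccm}. Fix integers $L,B,q\ge1$. Let $\sW_i=\{1,\ldots,B\}^i$ be the set of words of length $i$, so that $\sW_0$ contains only the empty word $\emptyset$. A \textit{table of level $i$} is a map $\theta_i:\sW_i\to[-1,1]^q$, and these tables form a cube $X_i$.

\begin{definition}
A \textit{layered family} is a family of inputs
\[
u_\theta=u_*+\sum_{i=0}^L w_i(\theta_i),\qquad \theta=(\theta_0,\ldots,\theta_L)\in X_0\times\cdots\times X_L,
\]
where $u_*\in\mathcal C(D,\R^m)$, the maps $w_i:X_i\to\mathcal C(D,\R^m)$ are continuous, and there are pairwise disjoint Borel sets $D_0,\ldots,D_L\subset D$ such that every $w_i(\theta_i)$ vanishes outside $D_i$.
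\end{definition}

We also fix points $\bzeta_1,\ldots,\bzeta_B\in[-1,1]^q$, and we regard an entry $\theta_i(\nu)=\bzeta_j$ as a pointer from the word $\nu$ to the word $\nu j$. The next theorem says that a NN of depth $L$ and small rank cannot follow $L$ pointers and then read the entry that it reaches.

\begin{theorem}\label{thm.lower}
Let $\Psi$ be an operator NN of depth $L$ and rank $N$, and let $(u_\theta)$ be a layered family with $B>LN$. There are a word $j_1\cdots j_L$, with prefixes $\nu_i=j_1\cdots j_i$, and parameters $\theta^+,\theta^-$ such that
\begin{enumerate}
\item $\theta_i^+=\theta_i^-$ and $\theta_i^\pm(\nu_i)=\bzeta_{j_{i+1}}$ for $0\le i<L$,
\item $\theta_L^\pm(\nu_L)=\pm\one$,
\item $\Psi(u_{\theta^+})=\Psi(u_{\theta^-})$ on $D\setminus D_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Repeated substitution in~\eqref{eq.model} gives $v_\ell(\bx)=\Phi_\ell(\bx,u(\bx),\bz_1,\ldots,\bz_\ell)$ for a continuous map $\Phi_\ell$. For $0\le\ell<L$ and $\bh\in(\R^N)^\ell$, define $F_i^\bh:X_i\to\R^N$ by
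\[
F_i^\bh(\theta_i)=\int_{D_i}K_{\ell+1}(\bx)\,\Phi_\ell\big(\bx,u_*(\bx)+w_i(\theta_i)(\bx),\bh\big)\,d\mu_{\ell+1}(\bx).
\]
This map is continuous by bounded convergence. If the input $u_\theta$ produces $(\bz_1,\ldots,\bz_\ell)=\bh$, then
\begin{equation}\label{eq.split}
\bz_{\ell+1}=\mathbf c^\bh+\sum_{i=0}^LF_i^\bh(\theta_i),
\end{equation}
where $\mathbf c^\bh$ is the integral over $D\setminus\bigcup_iD_i$ and does not depend on $\theta$.

For $\ell=0,\ldots,L$ in turn, we construct a word $\nu_\ell=j_1\cdots j_\ell$, a vector $\bh_\ell$, and nonempty closed sets $A_i\subset X_i$. Let $\pi_{i,\nu}$ denote the restriction of a table of level $i$ to the words that begin with $\nu$. We require the following at stage $\ell$.
\begin{enumerate}
\item[(a)] Every $u_\theta$ with $\theta\in A_0\times\cdots\times A_L$ produces $(\bz_1,\ldots,\bz_\ell)=\bh_\ell$.
\item[(b)] For $i<\ell$, the set $A_i$ consists of one table, whose entry at $\nu_i$ is $\bzeta_{j_{i+1}}$.
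\item[(c)] For $i\ge\ell$, the map $\pi_{i,\nu_\ell}$ is essential on $A_i$.
\end{enumerate}
At stage $0$, we take $A_i=X_i$. Then (c) holds because $\pi_{i,\emptyset}$ is the identity.

Suppose that stage $\ell<L$ is complete. For $i>\ell$, we have $\pi_{i,\nu_\ell}=(\pi_{i,\nu_\ell1},\ldots,\pi_{i,\nu_\ell B})$. By Lemma~\ref{lem.fiber}, we can replace $A_i$ by its intersection with a level set of $F_i^{\bh_\ell}$ so that $\pi_{i,\nu_\ell j}$ is essential on the new $A_i$ for all but at most $N$ letters $j$. There are at most $L$ levels $i>\ell$, and $B>LN$. Hence, some letter $j_{\ell+1}$ is exceptional for none of these levels, and this choice gives (c). The set $A_\ell$ has not been changed, and $\pi_{\ell,\nu_\ell}$ maps it onto $[-1,1]^q$. We replace $A_\ell$ by one of its tables whose entry at $\nu_\ell$ is $\bzeta_{j_{\ell+1}}$, which gives (b). Every $F_i^{\bh_\ell}$ is now constant on $A_i$, so (a) follows from~\eqref{eq.split}.

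At stage $L$, the map $\pi_{L,\nu_L}$ sends $A_L$ onto $[-1,1]^q$. Choose $\theta_L^\pm\in A_L$ with $\theta^\pm_L(\nu_L)=\pm\one$, and let $\theta_i^\pm$ be the element of $A_i$ for $i<L$. The two inputs agree outside $D_L$ and produce the same $\bz_1,\ldots,\bz_L$. Therefore, the two outputs $\Phi_L(\bx,u(\bx),\bz_1,\ldots,\bz_L)$ agree outside $D_L$.
\end{proof}

Theorem~\ref{thm.lower} places no restriction on the weights, the precision, the number of channels, or the size of the pointwise maps. Continuity cannot be dropped. If $P_0$ may contain the truncation neuron of~\cite{yu}, then the encoder of that paper stores any number of truncated sensor values in $\bz_1$ with rank one, and the hierarchy collapses.

\section{Construction of Operator Neural Networks from Adaptive Sensors}\label{sec.construct}

A deep operator NN can use what it has measured to decide where to measure next. We state this in a form that spares us from writing down weights.

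\begin{definition}
An \textit{adaptive sensor} is a map $\lambda:\sV\times\R^n\to\R$ that, for each compact $Z\subset\R^n$, is a uniform limit on $\sV\times Z$ of maps $(u,\bxi)\mapsto\int_D\psi(\bx,u(\bx),\bxi)\,d\bx$ with $\psi$ continuous. An \textit{$(L,n)$-scheme} starts from a fixed state $\bxi_0\in\R^n$, computes
\[
\bxi_\ell=T_\ell\big(\bxi_{\ell-1},\Lambda_\ell(u,\bxi_{\ell-1})\big),\qquad1\le\ell\le L,
\]
and returns the function $\bx\mapsto Q(\bx,\bxi_L)\in\R^{m'}$. Here, each $\Lambda_\ell$ is a vector of $n$ adaptive sensors, and the maps $T_\ell$ and $Q$ are continuous.
\end{definition}

We need two examples. Let $\bp:\R^n\to D$ be continuous. If $\sV$ is equicontinuous, then each component of $u(\bp(\bxi))$ is an adaptive sensor: average it against the kernel $(\eta-|\bx-\bp(\bxi)|)_+$ and let $\eta\to0$. If $D=[0,1]$ and $m=1$, then $\int_0^{\bp(\bxi)}u$ is an adaptive sensor: replace the indicator function of the interval by a steep ramp.

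\begin{lemma}\label{lem.realize}
Every $(L,n)$-scheme is a uniform limit on $\sV\times D$ of $\sigma$-activated operator NNs of depth $L$ and width $5n+\dim D+2m+m'+2$.
\end{lemma}

\begin{proof}
Since $\sV$ is bounded, an adaptive sensor is bounded on $\sV\times Z$ and is uniformly continuous in $\bxi\in Z$, uniformly in $u$. Hence, the states of the scheme stay in a compact set. Approximate each $\Lambda_\ell$ by an integral of a continuous $\psi_\ell$, uniformly for $\bxi$ in a compact neighborhood of this set. By induction on $\ell$, the states and the output change by an arbitrarily small amount. The resulting scheme has the form~\eqref{eq.model} with
\[
v_\ell(\bx)=\big(u(\bx),\,\bxi_\ell,\,\psi_{\ell+1}(\bx,u(\bx),\bxi_\ell)\big),\qquad0\le\ell<L,
\]
where $K_{\ell+1}$ selects the last $n$ channels and $v_L(\bx)=Q(\bx,\bxi_L)$. Each $P_\ell$ is continuous, with at most $\dim D+m+3n$ inputs and at most $m+m'+2n$ outputs, and its arguments stay in a compact set. By Theorem~3.2 of~\cite{kidger}, a continuous map from a compact subset of $\R^a$ to $\R^{a'}$ is a uniform limit of $\sigma$-activated MLPs of width $a+a'+2$. We apply this to each $P_\ell$ on a compact neighborhood of its arguments. A second induction on $\ell$ shows that the outputs converge uniformly.
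\end{proof}

The next lemma builds a local model of a Lipschitz map from adaptive samples. From now on, when $B=b^d$ and $q=d$, the points $\bzeta_1,\ldots,\bzeta_B$ are the centers of the $b^d$ congruent cubes that tile $[-1,1]^d$.

\begin{lemma}\label{lem.local}
Let $\Omega\subset\R^d$ be an axis-parallel cube, let $\Pi$ be the coordinatewise projection onto $\Omega$, and let $f:\Omega\to\Omega$ be $1$-Lipschitz. Given $\by\in\R^d$ and $h>0$, set $\bp_j=\Pi(\by+h\bzeta_j)$ and
\[
\tilde f(\bx)=\Pi\Big(\min_{1\le j\le b^d}\big(f(\bp_j)+|\bx-\bp_j|\one\big)\Big),
\]
where the minimum is taken coordinatewise. Then $\tilde f$ is $1$-Lipschitz, and $|\tilde f(\bx)-f(\bx)|\le2h/b$ for all $\bx\in\Omega$ with $|\bx-\by|\le h$.
\end{lemma}

\begin{proof}
Minima and projections preserve the Lipschitz bound. In each coordinate, the minimum lies between $f(\bx)$ and $f(\bx)+2\min_j|\bx-\bp_j|\one$. Some $\by+h\bzeta_j$ is within $h/b$ of $\bx$, and then so is $\bp_j$.
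\end{proof}

\section{Advantages of Each Additional Layer}\label{sec.rates}

We now apply Theorem~\ref{thm.lower} and Lemma~\ref{lem.realize} to three operators. In each case, a layer narrows down the part of the input that matters, and the lower bound limits how fast any NN can do so.

\subsection{Separating Adjacent Depths: Iterated Maps}
Let $D=[0,1]^d$, and let $\sV$ be the compact set of $1$-Lipschitz maps $u:D\to D$. Let $G_k(u)$ be the state $u^{\circ k}(\mathbf 0)$ of the dynamical system after $k$ steps, viewed as a constant function on $D$. We measure errors in the uniform norm, in which $G_k$ is $k$-Lipschitz.

\begin{theorem}\label{thm.orbit}
Let $d\ge1$ and $k\ge2$.
\begin{enumerate}
\item For every $\varepsilon>0$, there is a ReLU operator NN of depth $k$ and width $3d$, with two hidden layers in each MLP and $\mathcal O(kd^2)$ parameters, that approximates $G_k$ to within $\varepsilon$.
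\item For $1\le L<k$ and $N\ge1$, we have
\[
E(G_k;L,N)\ge2^{-k-2}\big(\lfloor(LN)^{1/d}\rfloor+1\big)^{-L}.
\]
In particular, a NN of depth $k-1$ with error below $2^{-2k-1}$ has rank at least $2^d/(k-1)$.
\item For $1\le L<k$, both $E(G_k;L,N)$ and $E_\sigma(G_k;L,N)$ are $\Theta(N^{-L/d})$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove 1, let $0<\eta<1$ and $M=2d/\eta^2$. For $\bp\in D$, set $\bp'=(1-\eta)\bp$. The cube $\bp'+[0,\eta]^d$ lies in $D$ and contains $\bp$. The nonnegative function
\[
g(\bx,\bp)=M\sum_{i=1}^d\Big[\big(p_i'+\tfrac1M-x_i\big)_++\big(x_i-p_i'-\eta+\tfrac1M\big)_+\Big]
\]
is at least $1$ outside this cube, and it vanishes on all but at most a fraction $2d/(M\eta)=\eta$ of it. Hence,
\[
J(u,\bp)=\eta^{-d}\int_D\big(u(\bx)-g(\bx,\bp)\one\big)_+\,d\bx
\]
lies in $D$ and is within $\eta$ of the mean of $u$ over the cube. This gives $|J(u,\bp)-u(\bp)|\le2\eta$. Set $\bz_0=\mathbf 0$ and $v_\ell(\bx)=\big(u(\bx),(u(\bx)-g(\bx,\bz_\ell)\one)_+\big)$ for $\ell<k$. As $u\ge0$, two hidden ReLU layers of sizes $3d$ and $2d$ compute $v_\ell$. We take $\bz_{\ell+1}=J(u,\bz_\ell)$ and $v_k=\bz_k$. Since $u$ is $1$-Lipschitz, the error is at most $2k\eta$.

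To prove 2, let $b=\lfloor(LN)^{1/d}\rfloor+1$, so that $B=b^d>LN$. Let $u_*(\bx)=(\bx+\one)/2$ and $\iota_i(\by)=(1-2^{-i})\one+2^{-i}\by$. Then $u_*\circ\iota_i=\iota_{i+1}$. With $\Omega=[-1/4,1/4]^d$, the cubes $\iota_i(\Omega)$ for $i\ge0$ are pairwise disjoint, and they lie in $D$ for $i\ge1$. Set $D_i=D\cap\iota_i(\Omega)$ and
\[
r_i=b^{-i}/4,\qquad\ba_\emptyset=\mathbf 0,\qquad\ba_{\nu j}=\ba_\nu+r_i\bzeta_j\quad(\nu\in\sW_i).
\]
The cubes of radius $r_i$ about the points $\ba_\nu$, $\nu\in\sW_i$, tile $\Omega$. We define a layered family by
\[
w_i(\theta_i)\big(\iota_i(\by)\big)=2^{-i-1}\sum_{\nu\in\sW_i}\theta_i(\nu)\,\big(r_i-|\by-\ba_\nu|\big)_+.
\]
The function $\sum_iw_i(\theta_i)$ is a sum of $\frac12$-Lipschitz functions whose supports have disjoint interiors, so it is $\frac12$-Lipschitz and $u_\theta$ is $1$-Lipschitz. If $i\le L$, $\nu\in\sW_i$, and $|\by-\ba_\nu|\le r_i$, then
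\begin{equation}\label{eq.step}
u_\theta\big(\iota_i(\by)\big)=\iota_{i+1}\big(\by+(r_i-|\by-\ba_\nu|)\,\theta_i(\nu)\big)\in\iota_{i+1}(\Omega).
\end{equation}
Thus, $u_\theta\in\sV$. Given $\Psi$, take $\theta^\pm$ from Theorem~\ref{thm.lower}. By~\eqref{eq.step}, both orbits of $\mathbf 0$ are at $\iota_i(\ba_{\nu_i})$ after $i\le L$ steps, and they are at $\iota_{L+1}(\ba_{\nu_L}\pm r_L\one)$ after $L+1$ steps. They then follow $u_*$, so $G_k(u_{\theta^\pm})=\iota_k(\ba_{\nu_L}\pm r_L\one)$. These two values are $2^{1-k}r_L$ apart, while the outputs of $\Psi$ agree at $\mathbf 0\notin D_L$. One of the two errors is therefore at least $2^{-k}r_L=2^{-k-2}b^{-L}$. If $L=k-1$ and $LN<2^d$, then $b=2$, which gives the last claim.

To prove 3, it remains to bound $E_\sigma$ from above. Let $\bx_i=u^{\circ i}(\mathbf 0)$, and suppose that we have estimates with $\by_0=\mathbf 0$ and $|\by_i-\bx_i|\le h$ for $i\le k$. Initially, $\by_i=\mathbf 0$ and $h=1$. For each $i<k$, let $\tilde u_i$ be the local model of $u$ about $\by_i$ from Lemma~\ref{lem.local}. Define new estimates by $\by_0'=\mathbf 0$ and $\by_{i+1}'=\tilde u_i(\by_i')$. Then
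\[
|\by'_{i+1}-\bx_{i+1}|\le|\by_i'-\bx_i|+|\tilde u_i(\bx_i)-u(\bx_i)|\le|\by_i'-\bx_i|+2h/b,
\]
so $h$ is replaced by $2kh/b$. The new estimates depend continuously on the old ones and on the samples. For any integer $b\ge1$, we obtain an $(L,kdb^d)$-scheme with error $(2k/b)^L$, and Lemma~\ref{lem.realize} completes the proof.
\end{proof}

Thus, each layer before the $k$th raises the convergence rate by exactly $1/d$, and the $k$th layer removes the dependence of the size on $\varepsilon$. The separation does not rely on having MLPs between the nonlocal layers. In the original FNO~\cite{fno}, each layer applies the activation function once, and MLPs appear only in the initial lifting and the final projection.

\begin{corollary}\label{cor.fno}
Let $d=1$ and $k\ge2$. For every $\varepsilon>0$, a ReLU FNO in the original form, with $k$ Fourier layers, six channels, one mode, a one-layer lifting, and a linear projection, approximates $G_k$ to within $\varepsilon$. With $k-1$ Fourier layers and any continuous activation function, lifting, and projection, the product of the numbers of channels and modes must be $\Omega(\varepsilon^{-1/(k-1)})$.
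\end{corollary}

\begin{proof}
The lower bound is contained in Theorem~\ref{thm.orbit}. For $0<\eta<1/2$ and $p\in[0,1]$, set $p'=\eta+(1-2\eta)p$ and
\[
J(u,p)=\frac1\eta\int_0^1\Big[\chi\Big(\frac{x-p'}{\eta}+u(x)\Big)-\chi\Big(\frac{x-p'}{\eta}\Big)\Big]dx.
\]
The integrand vanishes outside $[p'-\eta,p'+\eta]$, which lies in $[0,1]$ and contains $p$. Moreover, $J$ is monotone in $u$, and $J(u,p)=c$ if $u\equiv c\in[0,1]$. Hence, $J(u,p)$ lies between the extreme values of $u$ on this interval, so that $J(u,p)\in[0,1]$ and $|J(u,p)-u(p)|\le2\eta$. The integrand is a combination of four ReLUs of affine functions of $(x,u(x),p)$. Four channels hold these and two more carry $x$ and $u(x)$. The lifting uses $p=0$, each Fourier layer obtains the next value of $p$ from the means of the channels, and the $k$th layer outputs it. The error is at most $2k\eta$.
\end{proof}

\subsection{The Curse of Dimensionality: Particle Transport}
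Let $\Omega=[-1,1]^d$ and $D=[0,1]\times\Omega$, and let $\sV$ be the set of $1$-Lipschitz velocity fields $u:D\to\Omega$. The continuity equation $\partial_t\rho+\nabla\cdot(\rho u)=0$ carries a point mass at the origin along the solution of $\bx'(t)=u(t,\bx(t))$, $\bx(0)=\mathbf 0$. Let $G(u)=\bx(1)$, again viewed as a constant function with the uniform norm.

\begin{theorem}\label{thm.transport}
For all $d,L\ge1$, there are constants $c,C>0$ such that
\[
cN^{-L/d}\le E(G;L,N)\le E_\sigma(G;L,N)\le CN^{-L/(d+L)},\qquad N\ge C.
\]
\end{theorem}

\begin{proof}
For the lower bound, let $b=\lfloor(LN)^{1/d}\rfloor+1$, $B=b^d$, and $\Delta=1/(L+1)$. Starting from $r_0=1$ and $\ba_\emptyset=\mathbf 0$, set
\[
e_i=r_i\Delta^2/8,\qquad r_{i+1}=e_i/b,\qquad\ba_{\nu j}=\ba_\nu+e_i\bzeta_j\quad(\nu\in\sW_i).
\]
The cubes of radius $r_{i+1}$ about $\ba_{\nu1},\ldots,\ba_{\nu B}$ tile the cube of radius $e_i<r_i$ about $\ba_\nu$. By induction, the cubes of each level have disjoint interiors. Let $u_*=0$, $D_i=(i\Delta,(i+1)\Delta)\times\Omega$, and
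\[
w_i(\theta_i)(t,\bx)=\Big(\frac\Delta2-\big|t-(i+\tfrac12)\Delta\big|\Big)_+\sum_{\nu\in\sW_i}\theta_i(\nu)\min\Big(\frac{r_i}2,\big(r_i-|\bx-\ba_\nu|\big)_+\Big).
\]
Both factors are $1$-Lipschitz and bounded by $1/2$, and $w_i$ vanishes at the ends of its time interval, so $u_\theta\in\sV$. The first factor has integral $\Delta^2/4$. A particle that is at $\ba_\nu$ at time $i\Delta$ therefore moves to $\ba_\nu+e_i\theta_i(\nu)$ by time $(i+1)\Delta$, because it stays in the region where the second factor equals $\theta_i(\nu)r_i/2$. For the parameters from Theorem~\ref{thm.lower}, we get $G(u_{\theta^\pm})=\ba_{\nu_L}\pm e_L\one$, while the outputs of the NN agree outside $D_L$. Thus, $E\ge e_L=(\Delta^2/8)^{L+1}b^{-L}$.

For the upper bound, let $b\ge1$ be any integer and $n=b^L$. Consider the Euler iterates $\bx_{i+1}=\bx_i+u(i/n,\bx_i)/n$ with $\bx_0=\mathbf 0$, which stay in $\Omega$. Their errors satisfy $\delta_{i+1}\le(1+1/n)\delta_i+1/n^2$, so $|\bx_n-G(u)|\le2/n$. Given estimates with $|\by_i-\bx_i|\le h$, let $\tilde u_i$ be the local model of $u(i/n,\cdot)$ about $\by_i$ from Lemma~\ref{lem.local}. Set $\by_0'=\mathbf 0$ and $\by'_{i+1}=\by_i'+\tilde u_i(\by_i')/n$. Then
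\[
|\by'_{i+1}-\bx_{i+1}|\le\Big(1+\frac1n\Big)|\by_i'-\bx_i|+\frac{2h}{bn},
\]
so $h$ is replaced by $4h/b$. Starting from $\by_i=\mathbf 0$ and $h=1$, we obtain an $(L,db^{d+L})$-scheme with error at most $(4^L+2)b^{-L}$. The result follows from Lemma~\ref{lem.realize}.
\end{proof}

By Theorem~\ref{thm.transport}, the width needed for accuracy $\varepsilon$ lies between constant multiples of $\varepsilon^{-d/L}$ and $\varepsilon^{-d/L-1}$. The exponent stays bounded as $d\to\infty$ if and only if the depth grows at least in proportion to $d$.

\subsection{Optimal Rates at Every Depth: an Advected Front}
Our main result concerns advection through a heterogeneous medium,
\[
u(x)\,\partial_t\rho+\partial_x\rho=0,\qquad\rho(0,x)=0,\qquad\rho(t,0)=1,\qquad x\in D=[0,1].
\]
The input is the coefficient $u$, which is the reciprocal of the speed. For an integer $s\ge0$, it ranges over
\[
\sV=\big\{u\in\mathcal C^s([0,1]):1\le u\le2,\ |u^{(s)}|\le2\big\}.
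\]
Let $H_s(u)=\rho(1,\cdot)$ be the solution at time one, with errors measured in $L^1(0,1)$. The travel time to $x$ is $\tau_u(x)=\int_0^xu$. Hence, $H_s(u)$ is the indicator function of $[0,x_u)$, where the front position $x_u\in[1/2,1]$ solves $\tau_u(x_u)=1$. The operator $H_s$ is $1$-Lipschitz from the uniform norm to $L^1$.

\begin{theorem}\label{thm.main}
Let $\gamma_L=(s+1)+(s+1)^2+\cdots+(s+1)^L$. There are constants $c,C>0$, depending only on $s$, such that for all $L\ge1$ and $N\ge C$,
\[
\Big(\frac{c}{LN}\Big)^{\gamma_L}\le E(H_s;L,N)\le E_\sigma(H_s;L,N)\le\Big(\frac CN\Big)^{\gamma_L}.
\]
Moreover, for fixed $s$ and $L$, a ReLU operator NN of depth $L$ with $\mathcal O(N\log^2N)$ nonzero parameters attains the error $\mathcal O(N^{-\gamma_L})$.
\end{theorem}

\begin{proof}
Write $\alpha=s+1$, so that $\gamma_0=0$ and $\gamma_{\ell+1}=\alpha(1+\gamma_\ell)$.

We begin with the lower bound. Let $q=1$ and $B=LN+1$, and let $\zeta_1,\ldots,\zeta_B$ be the midpoints of $B$ equal subintervals of $[-1,1]$. Fix a smooth function $\varphi$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Fix $0<\kappa\le1/4$ with $3\kappa\|\varphi^{(j)}\|_\infty\le1$ for $1\le j\le\alpha$. Starting from $r_0=1/4$ and $a_\emptyset=2/3$, set
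\[
e_i=\kappa r_i^\alpha,\qquad r_{i+1}=e_i/B,\qquad a_{\nu j}=a_\nu+e_i\zeta_j\quad(\nu\in\sW_i).
\]
For $\nu\in\sW_i$, let $I_\nu=[a_\nu-r_i,a_\nu+r_i]$ and $I_\nu'=[a_\nu-e_i,a_\nu+e_i]$. We have $e_i\le r_i/4$, and $I_{\nu1},\ldots,I_{\nu B}$ tile $I_\nu'$. Hence, the intervals $I_\nu$ of each level lie in $(0,1)$ and have disjoint interiors, and the sets
\[
D_i=\bigcup_{\nu\in\sW_i}\{x:r_i/2<|x-a_\nu|<r_i\},\qquad0\le i\le L,
\]
are pairwise disjoint. We define a layered family by $u_*=3/2$ and
\[
w_i(\theta_i)(x)=-\frac{3e_i}{2r_i}\sum_{\nu\in\sW_i}\theta_i(\nu)\,\varphi'\Big(\frac{x-a_\nu}{r_i}\Big).
\]
For $0\le j\le s$, the $j$th derivative of $w_i(\theta_i)$ vanishes outside $D_i$ and is bounded by $\frac32\kappa r_i^{s-j}\|\varphi^{(j+1)}\|_\infty\le\frac12$. Thus, $u_\theta\in\sV$. The travel time is
\[
\tau_{u_\theta}(x)=\frac32\bigg(x-\sum_{i=0}^Le_i\sum_{\nu\in\sW_i}\theta_i(\nu)\,\varphi\Big(\frac{x-a_\nu}{r_i}\Big)\bigg).
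\]

Given a NN of depth $L$ and rank $N$, take $\theta^\pm$ from Theorem~\ref{thm.lower}. Every $x\in I'_{\nu_L}$ lies in $I'_{\nu_i}$ for all $i\le L$. At such a point, the factor $\varphi$ equals $1$ for $\nu=\nu_i$ and vanishes for the other $\nu\in\sW_i$. Since $\sum_{i<L}e_i\zeta_{j_{i+1}}=a_{\nu_L}-2/3$, we obtain
\[
\tau_{u_{\theta^\pm}}(x)=1+\tfrac32\big(x-a_{\nu_L}\mp e_L\big),\qquad x\in I'_{\nu_L}.
\]
The two fronts are therefore the endpoints of $I'_{\nu_L}$, and the two solutions differ by $1$ in the interior of this interval. The two outputs of the NN agree there, because $I'_{\nu_L}$ is disjoint from $D_L$. By the triangle inequality, one of the two $L^1$ errors is at least $e_L$. Finally, $e_{i+1}\ge(\kappa e_i/B)^\alpha$ and $\alpha^L\le\gamma_L$ give
\[
e_L\ge e_0^{\alpha^L}(\kappa/B)^{\gamma_L}\ge\Big(\frac{\kappa e_0}{2LN}\Big)^{\gamma_L}.
\]

For the upper bound, we construct a scheme whose state is the left endpoint of an interval $I=[y,y+h]\subset[0,1]$ that contains $x_u$. The length $h$ depends only on the round, and initially $I=[0,1]$. Let $n$ be a large integer. In each round, we measure $\tau_u$ at $\alpha n+1$ equally spaced points of $I$, including its endpoints. For $0\le i<n$, let $R_i$ be the polynomial of degree at most $\alpha$ that interpolates $t\mapsto\tau_u(y+(i+t)h/n)$ at $t=0,1/\alpha,\ldots,1$. Since $R_i(1)=R_{i+1}(0)$, the piecewise polynomial interpolant on $I$ is
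\begin{equation}\label{eq.interp}
\tilde\tau(x)=R_0(0)+\sum_{i=0}^{n-1}\Big[R_i\Big(\chi\Big(\frac{n(x-y)}h-i\Big)\Big)-R_i(0)\Big].
\end{equation}
Interpolation at these nodes is a bounded operator that reproduces polynomials of degree less than $\alpha$, and $|\tau_u^{(\alpha)}|\le2$. Taylor's theorem thus gives a constant $C_1\ge1$, depending only on $s$, such that
\[
|\tilde\tau-\tau_u|\le\delta/2\quad\text{on }I,\qquad\text{where }\delta=2C_1(h/n)^\alpha.
\]

Let $\Pi$ be the projection onto $I$. Starting from $x_0=y$, we perform $\lceil\log_2(1/\delta)\rceil$ steps of the iteration
\begin{equation}\label{eq.iterate}
x_{j+1}=\Pi\Big(x_j-\tfrac12\big(\tilde\tau(x_j)-1\big)\Big).
\end{equation}
Because $1\le\tau_u'\le2$, the map $x\mapsto x-(\tau_u(x)-1)/2$ is $\frac12$-Lipschitz, and it fixes $x_u\in I$. Hence, $|x_{j+1}-x_u|\le|x_j-x_u|/2+\delta/2$, and this remains true if each evaluation of $\tilde\tau$ has a further error of $\delta/2$. The last iterate $\tilde x$ satisfies $|\tilde x-x_u|\le2\delta$. We take $h'=4\delta$ and let $y'$ be the projection of $\tilde x-2\delta$ onto $[0,1-h']$. If $n\ge8C_1$, then $h'\le(8C_1h/n)^\alpha\le1$, and $[y',y'+h']$ contains $x_u$. After $L$ rounds, the length is $h_L\le(8C_1/n)^{\gamma_L}$. We return the ramp $x\mapsto\chi((y+h_L-x)/h_L)$, whose $L^1$ error is at most $h_L$.

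All of these maps are continuous, and we extend them to every real state $y$ by first projecting $y$ onto $[0,1-h]$. This is an $(L,\alpha n+1)$-scheme. By Lemma~\ref{lem.realize}, it is a limit of $\sigma$-activated NNs of depth $L$ and width $5\alpha n+11$. Taking $n=\lfloor(N-11)/(5\alpha)\rfloor$ proves the upper bound.

It remains to count the parameters of a direct ReLU implementation. For $p\in[0,1]$, the integral of $(u(x)-M(x-p)_+)_+$ over $[0,1]$ is within $2/M$ of $\tau_u(p)$. Each measurement therefore costs two neurons, and its error is negligible for large $M$. Affine maps, projections, and $\chi$ are computed exactly. The only other operations are the $\alpha n$ multiplications in Horner's rule for~\eqref{eq.interp}, whose factors are bounded in terms of $s$. A ReLU MLP of constant width and depth $\mathcal O(\log(1/\eta))$ multiplies two bounded numbers to within $\eta$ (Proposition~3 of~\cite{yarotsky}, with the skip connections replaced by a running sum). We take $\eta$ to be a small multiple of $\delta/n$, so that the further error in $\tilde\tau$ is at most $\delta/2$. In every round, $\delta\ge n^{-\gamma_L}$. One step of~\eqref{eq.iterate} thus needs $\mathcal O(\log n)$ hidden layers with $\mathcal O(n)$ nonzero weights each, including the neurons that carry $x$, $u(x)$, $y$, the current iterate, and the measurements. There are $\mathcal O(\log n)$ steps in each of the $L$ rounds, which gives $\mathcal O(n\log^2n)$ nonzero parameters.
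\end{proof}

For a continuously differentiable coefficient ($s=1$), the optimal errors with one, two, three, and four layers are of order $N^{-2}$, $N^{-6}$, $N^{-14}$, and $N^{-30}$. No activation function or choice of modes lets a shallower NN reach the rate of a deeper one. Since zero rows of $K_\ell$ can be deleted, a ReLU operator NN with $W$ nonzero parameters has rank at most $W$. Its optimal error at depth $L$ is therefore $W^{-\gamma_L}$, up to logarithmic factors. Because $c$ and $C$ do not depend on $L$, Theorem~\ref{thm.main} also covers deep, narrow NNs.

\begin{corollary}\label{cor.narrow}
Let $s\ge1$ and fix a width $N>C$. The least depth $L(\varepsilon)$ at which a $\sigma$-activated operator NN of width $N$ approximates $H_s$ to within $\varepsilon$ satisfies
\[
L(\varepsilon)=(1+o(1))\,\frac{\log\log(1/\varepsilon)}{\log(s+1)},\qquad\varepsilon\to0.
\]
\end{corollary}

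\begin{proof}
With $\alpha=s+1\ge2$, we have $\alpha^L\le\gamma_L\le2\alpha^L$. The upper bound in Theorem~\ref{thm.main} gives $L(\varepsilon)\le\log_\alpha\log(1/\varepsilon)+\mathcal O(1)$. The lower bound gives $2\alpha^{L(\varepsilon)}\log(L(\varepsilon)N/c)\ge\log(1/\varepsilon)$. Taking logarithms completes the proof.
\end{proof}

The authors of~\cite{yu} note that it would be desirable to need only $\mathcal O(\log(1/\varepsilon))$ sensors. For $H_s$, the case $L=1$ of Theorem~\ref{thm.main} shows that sensors fixed in advance must number $\Omega(\varepsilon^{-1/(s+1)})$. In contrast, the narrow NN of Corollary~\ref{cor.narrow} computes only $\mathcal O(\log\log(1/\varepsilon))$ integrals in total.

\section{Conclusion}
We have shown that operator NNs of finite rank form a strict hierarchy in the number of nonlocal layers, with lower bounds for all continuous activation functions and all weights. One more layer can reduce the required size exponentially in the dimension (see Theorem~\ref{thm.orbit}), and depth controls the curse of dimensionality for particle transport (see Theorem~\ref{thm.transport}). For an advected front, we found the exact convergence rate at every depth (see Theorem~\ref{thm.main}). These results concern worst-case errors, and operators whose outputs form low-dimensional families. They do not assert that depth improves the rate for every PDE, and they do not cover layers of unbounded rank, such as full softmax attention. The exact exponent in Theorem~\ref{thm.transport} remains open.

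\begin{thebibliography}{99}

\bibitem{cao} {\sc S.~Cao}, {\em Choose a transformer: Fourier or Galerkin}, in Advances in Neural Information Processing Systems 34, 2021.

\bibitem{ccm} {\sc A.~Chakrabarti, G.~Cormode, and A.~McGregor}, {\em Robust lower bounds for communication and stream computation}, in ACM Symposium on Theory of Computing, 2008, pp.~641--650.

\bibitem{chen} {\sc T.~Chen and H.~Chen}, {\em Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems}, IEEE Trans. Neural Networks, 6 (1995), pp.~911--917.

\bibitem{dhm} {\sc R.~A. DeVore, R.~Howard, and C.~Micchelli}, {\em Optimal nonlinear approximation}, Manuscripta Math., 63 (1989), pp.~469--478.

\bibitem{eldan} {\sc R.~Eldan and O.~Shamir}, {\em The power of depth for feedforward neural networks}, in Conference on Learning Theory, 2016, pp.~907--940.

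\bibitem{gromov} {\sc M.~Gromov}, {\em Singularities, expanders and topology of maps. Part 2: From combinatorics to topology via algebraic isoperimetry}, Geom. Funct. Anal., 20 (2010), pp.~416--526.

\bibitem{hol} {\sc W.~Holszty\'nski}, {\em Universal mappings and fixed point theorems}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys., 15 (1967), pp.~433--438.

\bibitem{kidger} {\sc P.~Kidger and T.~Lyons}, {\em Universal approximation with deep narrow networks}, in Conference on Learning Theory, 2020, pp.~2306--2327.

\bibitem{neuralop} {\sc N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar}, {\em Neural operator: Learning maps between function spaces with applications to PDEs}, J. Mach. Learn. Res., 24 (2023), pp.~1--97.

\bibitem{knu} {\sc D.~Krieg, E.~Novak, and M.~Ullrich}, {\em How many continuous measurements are needed to learn a vector?}, arXiv:2412.06468, 2024.

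\bibitem{lls} {\sc S.~Lanthaler, Z.~Li, and A.~M. Stuart}, {\em Nonlocality and nonlinearity implies universality in operator learning}, arXiv:2304.13221, 2023.

\bibitem{lmhm} {\sc S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra}, {\em Nonlinear reconstruction for operator learning of PDEs with discontinuities}, in International Conference on Learning Representations, 2023.

\bibitem{ls} {\sc S.~Lanthaler and A.~M. Stuart}, {\em The parametric complexity of operator learning}, arXiv:2306.15924, 2023.

\bibitem{fno} {\sc Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar}, {\em Fourier neural operator for parametric partial differential equations}, in International Conference on Learning Representations, 2021.

\bibitem{deeponet} {\sc L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis}, {\em Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell., 3 (2021), pp.~218--229.

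\bibitem{mnsw} {\sc P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson}, {\em On data structures and asymmetric communication complexity}, J. Comput. System Sci., 57 (1998), pp.~37--49.

\bibitem{nw} {\sc N.~Nisan and A.~Wigderson}, {\em Rounds in communication complexity revisited}, SIAM J. Comput., 22 (1993), pp.~211--219.

\bibitem{ostrand} {\sc P.~A. Ostrand}, {\em Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc., 71 (1965), pp.~619--622.

\bibitem{safran} {\sc I.~Safran}, {\em Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks}, arXiv:2608.23877, 2026.

\bibitem{sht} {\sc C.~Sanford, D.~Hsu, and M.~Telgarsky}, {\em Transformers, parallel computation, and logarithmic depth}, arXiv:2402.09268, 2024.

\bibitem{telgarsky} {\sc M.~Telgarsky}, {\em Benefits of depth in neural networks}, in Conference on Learning Theory, 2016, pp.~1517--1539.

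\bibitem{ullrich} {\sc M.~Ullrich}, {\em A Borsuk--Ulam theorem for adaptive continuous measurements}, arXiv:2610.33781, 2026.

\bibitem{vardi} {\sc G.~Vardi and O.~Shamir}, {\em Neural networks with small weights and depth-separation barriers}, in Advances in Neural Information Processing Systems 33, 2020.

\bibitem{yarotsky} {\sc D.~Yarotsky}, {\em Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017), pp.~103--114.

\bibitem{yu} {\sc A.~Yu, C.~Becquey, D.~Halikias, M.~E. Mallory, and A.~Townsend}, {\em Arbitrary-depth universal approximation theorems for operator neural networks}, arXiv:2109.11354, 2021.

\bibitem{zubic} {\sc N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza}, {\em On the expressive power and limitations of multi-layer SSMs}, arXiv:2604.14501, 2026.

\end{thebibliography}

\end{document}
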